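# Posterior-sampling agents reach an exact Nash equilibrium in finite time, without a grain of truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang (2026) models AI agents in a repeated game as posterior samplers and proves that their play eventually becomes weakly close to an approximate Nash equilibrium. That guarantee assumes that each agent's menu of hypotheses contains the other agents' actual learning strategies, and that the posterior identifies them. We remove both assumptions. Each agent holds its own finite menu of automata with arbitrary positive weights, uses a likelihood that tolerates occasional mismatches, and returns to its prior when Bayes' rule is undefined. Suppose that the menus contain the constant strategies and a common strict pure equilibrium. We prove that play then becomes exactly the play of an exact Nash equilibrium, after a random time with an exponential tail that is uniform over payoffs and discount factors. If the stage game has a strict equilibrium, the constant strategies are the only requirement on the menus. The result extends, with high probability, to privately observed noisy payoffs. For games without pure equilibria, we construct payoff-independent priors under which posterior sampling converges at a polynomial rate.

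## 1 Introduction

Agents that set prices, bid and negotiate on a platform are often built by competing firms. No developer knows how the other agents learn or what they are trying to maximize. A useful guarantee of stability in such a market should therefore rest on conditions that can be met without this knowledge.

Kang (2026) studies this problem for *posterior-sampling best response* (PS-BR): an agent draws one hypothesis about its opponents from its posterior and optimizes against the draw. Kang's main theorem (Theorem 5.3) states that agents who learn to predict play, and who asymptotically best respond, eventually play weakly close to an $\varepsilon$-Nash equilibrium. Its application to PS-BR (Corollary 5.4) makes three assumptions. Each agent's finite menu contains the opponents' true strategy, a condition known as a *grain of truth*. The posterior concentrates on hypotheses that are payoff-equivalent to the truth. Finally, the sampled plan is the one that is actually carried out.

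The first assumption is circular. The opponents' true strategies are their learning rules, which depend on their own menus, which must in turn contain the first agent's learning rule. For a menu of deterministic automata, the assumption fails as soon as an opponent's sampling produces a random action. This leads to the question of the present paper:

*Do posterior samplers reach equilibrium when none of them has a correct model of the others?*

We show that they do. Our main result, Theorem 5.4, improves the PS-BR guarantee in three respects.

1. **No grain of truth.** The menus need to contain an equilibrium, but need not contain the strategies being played. Menus and prior weights may differ across agents.
2. **No identifiability or commitment.** A menu may contain hypotheses that agree on the equilibrium path and recommend different actions. Agents draw afresh in every round.
3. **Exact convergence.** After finitely many rounds, the distance to the play of an exact Nash equilibrium is zero. The waiting time has an exponential tail.

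The argument must overcome two obstacles. First, agents whose hypotheses fail at different times can chase each other forever. A grace period after each restart lets them all become uncertain at once. Second, a sampler has no instruction to stay at an equilibrium. It deviates whenever it draws an over-optimistic hypothesis, and the deviation contradicts its opponents' correct hypotheses. We resolve this by counting mismatches separately in each state. An experiment is rare in the state where it starts, whereas the hypothesis that prompted it is wrong at almost every visit to the state it leads to.

The theorem has a cost. It specifies the likelihood, and it requires a pure equilibrium, so its hypotheses are not a weakening of Kang's in every respect. Some such restriction is unavoidable for its conclusion, which produces an equilibrium with a deterministic path. Theorem 7.1 removes the restriction by using specially constructed priors.

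Section 2 reviews earlier work and Section 3 gives the model. Section 4 defines the agents, and Section 5 states the main theorem. Section 6 treats unknown payoffs and Section 7 treats games without pure equilibria. Proofs are in Appendix A.

## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993a) prove convergence to approximate Nash play when true play is absolutely continuous with respect to beliefs. Nachbar (1997, 2005) and Foster and Young (2001) show how demanding accurate prediction is, and Norman (2022) recovers it for a class of games. Levy (2015) shows that, even under absolute continuity, play can remain singular to the play of every exact equilibrium. Noguchi (2015) constructs priors that lead smooth approximate optimizers to $\varepsilon$-Nash equilibrium without a grain of truth. Section 7 borrows Noguchi's idea of building a statistical procedure into the prior.

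**Posterior sampling.** Leike et al. (2016a) prove that Thompson sampling is asymptotically optimal in mean when a countable class contains the true environment. Leike et al. (2016b) and Wyeth et al. (2025) use reflective oracles to build classes that contain the samplers themselves, and obtain convergence in probability to $\varepsilon$-Nash equilibrium. These results, like Kang's, rely on a grain of truth. The agents in our main theorem use finite menus and no oracle.

**Hypothesis testing and uncoupled dynamics.** Discarding failed models is the central idea of Foster and Young (2003). Their players use smoothed responses and, with parameters tuned to $\varepsilon$, are near equilibrium in all but an $\varepsilon$ fraction of periods. Norman (2012), Jindani (2022), and Wang and Wu (2026) study related forms of belief revision. Hart and Mas-Colell (2006) give an uncoupled search rule that reaches a pure stage-game equilibrium almost surely whenever one exists. Their players search at random and stop when they find one. Our agents always optimize a discounted objective against a posterior draw, so stopping has to be derived. Proving convergence by exhibiting a path to an absorbing state is a standard method, used there and in Young (1993) and Arslan and Yüksel (2017).

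## 3 Setup

### 3.1 Infinitely repeated game

There are $N\ge2$ players. Player $i$ has a finite action set $A_i$, a stage payoff $u_i:A\to[0,1]$ on $A=\prod_jA_j$, and a discount factor $\lambda_i\in(0,1)$. Actions are simultaneous and publicly observed. The history before round $t$ is $h^t=(a^1,\dots,a^{t-1})$.

A strategy maps histories to $\Delta(A_i)$. A profile $f$ induces a law $\mu^f$ on play paths, and a continuation law $\mu^f_h$ after each history $h$. Payoffs are
$$U_i(f)=\mathbb E_{\mu^f}\Big[(1-\lambda_i)\sum_{t\ge1}\lambda_i^{t-1}u_i(a^t)\Big].$$
A profile is an $\varepsilon$-Nash equilibrium if no player can gain more than $\varepsilon$ by changing strategy. Kang measures closeness by the weak distance
$$d(\mu,\nu)=\sum_{t\ge1}2^{-t}\sup_{E\in\mathcal B^t}|\mu(E)-\nu(E)|,$$
where $\mathcal B^t$ consists of the events determined by the first $t$ rounds.

### 3.2 Strategy menus

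Player $i$ summarizes the history by a finite automaton with state set $X_i$, an initial state, and a transition map $X_i\times A\to X_i$. A *rule* is a map $g:X_i\to A_{-i}$, viewed as a pure strategy profile of the opponents. The player's *menu* $S_i$ is a set of rules. Any finite list of deterministic finite automata takes this form if $X_i$ is the product of their state sets.

Against a rule $g$, player $i$ faces a discounted decision problem on $X_i$. Fix an order on $A_i$, and let $B_i(g)(s)$ be the first optimal action in state $s$. Then $B_i(g)$ is a best response to $g$ after every history.

Let $X\subseteq\prod_iX_i$ be the set of joint states that occur after some history, with transition map $T:X\times A\to X$. We regard rules and best responses as functions on $X$. Fix an integer $n\ge\max\{2,|X|\}$.

**Assumption 1 (The menus contain an equilibrium).**

1. Each $S_i$ contains every constant rule.
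2. There is a map $e:X\to A$ such that $e_{-i}\in S_i$ and $B_i(e_{-i})=e_i$ for every $i$.

Part 2 holds, for all tie-breaking orders, if the menus contain a pure subgame-perfect equilibrium whose prescribed actions are uniquely optimal. In particular, it follows from part 1 when the stage game has a strict Nash equilibrium. Players are not told which rule is $e_{-i}$, and they do not know one another's payoffs.

### 3.3 Beliefs

Player $i$ has prior weights $w_i(g)>0$ on $S_i$ and a noise level $\epsilon_i\in(0,1)$. The player also has three integer parameters: a grace length $D_i$, an allowance $k_i$, and a window $W_i$.

For player $i$, time is divided into *epochs*. The first $D_i$ rounds of an epoch are *grace rounds*, and the remaining rounds are *tested*. A rule $g$ *slips* in a tested round with state $s\in X_i$ if the opponents do not play $g(s)$. It is *refuted* once it has slipped more than $k_i$ times in at most $W_i$ consecutive tested visits to a single state in the current epoch. A rule that has not been refuted in the current epoch is *live*.

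Each rule $g$ is scored by the following stochastic hypothesis $\hat g$.

- In a round in which a slip would refute $g$, the opponents play $g(s)$.
- In any other round, each opponent independently follows $g$ with probability $1-\epsilon_i$ and plays uniformly at random otherwise.

Within an epoch, the player updates $w_i$ by Bayes' rule using these hypotheses. A rule thus has positive posterior exactly when it is live. When the last live rule is refuted, Bayes' rule is undefined. The player then *restarts*: a new epoch begins in the next round, with weights $w_i$. The automaton state is not reset.

## 4 Tolerant posterior-sampling agents

**Definition 1 (Tolerant PS-BR).** In each round, player $i$ privately draws a rule $g$ from the current posterior and plays $B_i(g)(s)$, where $s$ is the current state. We write $f$ for the resulting strategy profile.

**Assumption 2 (Sufficient tolerance).** Let $M=\sum_j(|S_j|+1)$ and $\bar k=\max_jk_j$. For every $i$,
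$$k_i\ge n,\qquad W_i\ge n(k_i+1),\qquad D_i>n(\bar k+1)(M+1).$$

These inequalities involve neither payoffs, discount factors nor prior weights. Players need not use the same parameters.

### 4.1 Tolerant agents are PS-BR agents

Definition 1 uses noise in the likelihood and plans against the rule itself, as does the likelihood mode of Kang's implementation. Generically this is the same as planning against the noisy hypothesis.

**Lemma 4.1.** *For Lebesgue-almost every $(u_i,\lambda_i)$ and all sufficiently small $\epsilon_i$, the action prescribed by $B_i(g)$ is uniquely optimal against $\hat g$, for every $g\in S_i$ and after every history.*

Our convergence theorem needs neither genericity nor small $\epsilon_i$. It uses the posterior only through its support and the following bound.

**Lemma 4.2 (Live rules keep their weight).** *There is $c_i>0$, independent of payoffs and discount factors, such that every live rule of player $i$ has posterior at least $c_i$ at every history.*

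The same bound holds, with another constant, if likelihoods are raised to any fixed positive power. The theorem therefore covers every positive sampling temperature.

### 4.2 Rules that agree on a closed set recommend the same action

Given the players' live sets, define the *available* actions and profiles at $x\in X$ by
$$R_i(x)=\{B_i(g)(x):g\text{ is live for }i\},\qquad R(x)=\prod_iR_i(x).$$
Draw an edge from $x$ to $T(x,a)$ for each $a\in R(x)$. A set $C\subseteq X$ is *closed* if no edge leaves it. A *class* is a nonempty, closed, strongly connected set. Some class is reachable from every state.

**Lemma 4.3 (Agreement).** *Let $C$ be closed. Suppose that for each $x\in C$, all live rules of player $i$ prescribe the same element of $\prod_{j\ne i}R_j(x)$. Then $R_i(x)$ is a singleton for every $x\in C$.*

The live rules may still disagree outside $C$, and they may assign different values to deviations. This is why no identifiability assumption is needed.

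## 5 Zero-shot Nash convergence in finite time

### 5.1 Settled configurations

A *configuration* records the joint state and, for each player $i$:

- the number of remaining grace rounds;
- the set of live rules;
- the opponents' actions at the last $W_i$ tested visits to each state in the current epoch.

There are finitely many configurations. The current configuration and the joint action determine the next one.

Call a sequence of joint actions *feasible* from a configuration if each is available when it is played. By Lemma 4.2, every available profile has conditional probability at least $c=\prod_ic_i$. All other profiles have probability zero.

**Definition 2 (Settled configuration).** A configuration is *settled* if exactly one infinite sequence is feasible from it, and this sequence is periodic with period at most $n$ and is the path of a pure Nash equilibrium of the repeated game.

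The successor of a settled configuration is settled, because every tail of a pure equilibrium path is again such a path. To recognize equilibrium paths, we use the pure case of a construction of Kalai and Lehrer (1993b).

**Lemma 5.1.** *Let $z$ be a play path. Suppose that for each $i$, some pure profile $\gamma^i$ of the opponents and some best response to it generate $z$. Then $z$ is the path of a pure Nash equilibrium.*

### 5.2 From restarts to exact equilibrium

Assumptions 1 and 2 are in force in the next two propositions. The first shows that players whose restarts are not synchronized can nevertheless all become uncertain together.

**Proposition 5.2.** *From every configuration, some feasible sequence leads either to a settled configuration or to one in which every player is in a grace period.*

The second shows that all the experiments prompted by wrong rules can be completed without refuting the equilibrium.

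**Proposition 5.3.** *From every configuration in which all players are in a grace period, some feasible sequence leads to a settled configuration whose play follows $e$.*

**Theorem 5.4 (Exact Nash convergence without a grain of truth).** *Suppose that every player uses tolerant PS-BR and that Assumptions 1 and 2 hold. Then there are a stopping time $\tau$ and constants $K,\kappa>0$ such that*
$$\mu^f(\tau>t)\le K\exp(-\kappa t)\qquad\text{for all }t.$$
*Almost surely, for every $t\ge\tau$ there is an exact pure Nash equilibrium $\hat f$ of the continuation game with*
$$\mu^f_{h^t}=\mu^{\hat f}.$$
*The constants $K$ and $\kappa$ do not depend on payoffs or discount factors. Moreover, for each $e$ satisfying Assumption 1, play eventually follows $e$ with positive probability.*

In the terms of Kang's Theorem 5.3, the conclusion holds with $\varepsilon=0$.

**Corollary 5.5.** *Fix any finite menus of automata that include the constant rules, any positive prior weights, and any parameters satisfying Assumption 2. Then the conclusion of Theorem 5.4 holds in every game whose stage game has a strict Nash equilibrium, for all discount factors.*

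All five games in Kang's experiments have a strict stage equilibrium.

*Remark 1 (The grain of truth does fail).* If $|A_{-i}|\ge2$, each hypothesis $\hat g$ randomizes in infinitely many rounds, with probabilities bounded away from one. It therefore gives probability zero to the countable set of eventually periodic paths. By Theorem 5.4, true play is concentrated on that set, so it is singular with respect to the prior predictive law.

*Remark 2 (Cooperation can be the outcome).* Consider Kang's Prisoner's Dilemma. Before normalization, it pays $3$ for mutual cooperation, $0$ for mutual defection, and $5$ and $-5$ otherwise. Let $e$ prescribe cooperation at the start and after matching actions, and defection after mismatched actions. With a common discount factor $\lambda$, its actions are uniquely optimal when $5(1-\lambda)+3\lambda^2<3$, that is, when $\lambda>2/3$. Menus containing this rule and the constants then yield permanent cooperation with positive probability. They also contain "always cooperate", a rule that Kang excludes in order to verify identifiability.

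### 5.3 Simpler agents can fail

Restarting alone is not enough. Setting $k_i=D_i=0$ gives deterministic hypotheses that are refuted at their first error.

**Proposition 5.6.** *There is a $3\times3$ game with a strict stage equilibrium in which the following holds. If the menus consist of the constant rules and $k_i=D_i=0$, then with positive probability $\mu^f_{h^t}$ is, for every $t\ge2$, at weak distance more than $0.01$ from the play of every $0.01$-Nash equilibrium.*

*Remark 3 (Sampling matters).* A standard symmetry argument shows that sampling cannot be replaced by deterministic maximization. In the Battle of the Sexes, label each player's actions "insist" and "yield". Two deterministic agents with mirror-image beliefs and tie-breaking choose the same label in every round, so they never coordinate. Each earns less than its minmax value. Corollary 5.5 applies to samplers with these same beliefs.

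## 6 Extension to unknown, stochastic, and private payoffs

Now suppose that player $i$ does not know $u_i$. After round $t$, the player privately observes a reward with conditional density $\psi_i(\cdot\,;u_i(a^t))$, from a known family indexed by its mean. The player has a positive prior on a finite set $\mathcal M_i$ of payoff matrices, with $u_i\in\mathcal M_i$. This condition is not circular, since $u_i$ does not depend on anyone's beliefs.

Fix $\eta\in(0,1)$. Payoff likelihoods use all past rewards and are unaffected by restarts. A matrix is dropped permanently once its likelihood is below $\eta$ times that of another retained matrix.

In each round, the player draws a rule $g$ as before. Independently, the player draws a matrix $m$ from the payoff posterior restricted to the retained matrices, and plays the first optimal action against $g$ under $m$.

**Theorem 6.1 (Exact Nash convergence with private payoffs).** *Suppose that Assumption 1 holds for the true mean payoffs and that Assumption 2 holds. With probability at least $1-\eta\sum_i(|\mathcal M_i|-1)$, there is a finite date from which play is deterministic and periodic, and is the path of an exact Nash equilibrium of the game with the true mean payoffs.*

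## 7 Extension to games without pure equilibria

In games such as Matching Pennies, no equilibrium has a deterministic path, so the conclusion of Theorem 5.4 cannot hold. The grain of truth can still be removed if we are free to choose the priors.

In this section there are no restarts. Each player has one prior on the opponents' strategy profiles and updates it by Bayes' rule. In each round, the player takes the first action of an exact best response to a fresh posterior draw, with any measurable tie-breaking.

**Theorem 7.1 (Payoff-independent priors).** *For given action sets, there are priors and an exponent $b>0$ with the following property. Take any discount factors, and any payoffs such that no player has two actions that give that player the same payoff against every opposing profile. Then, almost surely, the continuation of the PS-BR profile after $h^t$ is itself a $t^{-b}$-Nash equilibrium for all large $t$.*

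These priors have infinite support and are designed jointly. The result is therefore an existence theorem, whereas Theorem 5.4 holds for arbitrary weights on menus that may differ across players.

## 8 Conclusion

Posterior samplers do not need correct models of one another in order to reach equilibrium. With a tolerant likelihood, it is enough that their menus contain the constant rules and a common strict pure equilibrium. Convergence is then exact and occurs in finite time. Our bound on that time has very large constants, the limit is only guaranteed to be Nash, and we have not tested how closely language models follow the likelihood used here. Whether uncoordinated priors can give a comparable guarantee in games with only mixed equilibria is left open.

## Appendix A. Proofs

### Proof of Lemma 4.1

A tie between optimal actions against $g$ equates the values of two plays that begin with different profiles and then follow a pure stationary policy. There are finitely many such pairs of plays. For each pair, the difference in value is analytic in $(u_i,\lambda_i)$. It is not identically zero, as one sees by letting $\lambda_i\to0$. Outside a null set, therefore, every optimal action beats the alternatives by a common margin $\Delta>0$.

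At every history, the prescriptions of $g$ and $\hat g$ differ by at most $(N-1)\epsilon_i$ in total variation. For any strategy of player $i$, the two plays can be coupled so that they differ by round $t$ with probability at most $t(N-1)\epsilon_i$. Their values then differ by at most $(N-1)\epsilon_i/(1-\lambda_i)$. The claim holds once this is less than $\Delta/2$. ∎

### Proof of Lemma 4.2

Let $g$ and $g'$ be live, and put $q=\prod_{j\ne i}(\epsilon_i/|A_j|)$. Every factor in the likelihood of a live rule lies in $[q,1]$.

At a state $s$ with $g(s)=g'(s)$, the two rules have the same slips, and hence the same likelihood factors. At a state with $g(s)\ne g'(s)$, every tested visit is a slip for at least one of them. Since $W_i\ge2k_i+1$ and both rules are live, there have been at most $2k_i$ tested visits to that state.

The two likelihoods thus differ in at most $D_i+2k_i|X_i|$ factors. As this holds for every live $g'$, the posterior of $g$ is at least $w_i(g)\,q^{D_i+2k_i|X_i|}$. ∎

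### Proof of Lemma 4.3

Let $g$ and $g'$ be live, with optimal value functions $V_g$ and $V_{g'}$. Start at $x\in C$ and play $B_i(g')$ against $g'$. Every profile played is available, so the state stays in $C$, where $g=g'$. The same policy therefore earns $V_{g'}(x)$ against $g$, and $V_g(x)\ge V_{g'}(x)$. By symmetry, equality holds.

It follows that $B_i(g')(x)$ is optimal against $g$, and that $B_i(g)(x)$ is optimal against $g'$. Each of these actions comes no later than the other in the tie-breaking order, so they are equal. ∎

### Proof of Lemma 5.1

Let all players follow $z$ until the first departure from it. If $i$ is the least index among the players who depart in that round, every $j\ne i$ follows $\gamma^i_j$ from then on, and $i$ plays a fixed action.

Along $z$, the profile $\gamma^i$ prescribes the opponents' part of $z$. Hence any strategy of player $i$ generates the same law of play against the constructed profile as against $\gamma^i$. Following $z$ is therefore optimal. ∎

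### Proof of Proposition 5.2

Call a player *tested* if that player is not in a grace period. An *event* is the refutation of a rule or the end of a grace period. Between events, the live sets and the set of tested players do not change.

We build the sequence in phases. At the start of a phase, stop if no player is tested. Otherwise, choose a class $C$ that is reachable from the current state under the current live sets. Follow the applicable plan below, and end the phase at the first event.

*Case 1: some tested player $j$ has a live rule $g$ with $g(x)\ne a_{-j}$ for some $x\in C$ and $a\in R(x)$.*

Walk to $x$ and play $a$. Return to $x$ and play $a$ again, until $a$ has been played there $k_j+1$ times. Each walk takes at most $n-1$ rounds, and returning is possible because $C$ is a class. The plan lasts at most $n(k_j+1)\le W_j$ rounds. If it is completed, $g$ slips $k_j+1$ times within $W_j$ consecutive visits to one state. So an event occurs by the end of the plan.

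*Case 2: there is no such player.*

Walk into $C$. We claim that, if no event occurs on the way, the configuration reached is settled.

Fix a tested player $j$. On $C$, every available profile agrees with every live rule of $j$. Hence $R_i(x)$ is a singleton for $i\ne j$ and $x\in C$. By Lemma 4.3, so is $R_j(x)$. Thus $R(x)=\{\alpha(x)\}$ on $C$ for some map $\alpha$, and $C$ is a cycle.

Along this cycle, the live rules of the tested players never slip, so these players keep playing $\alpha$. A player $i$ who is currently in a grace period has all rules live, so $B_i(g)=\alpha_i$ on $C$ for every $g\in S_i$. Such a player keeps playing $\alpha_i$, whatever refutations and restarts occur later. The cycle is therefore the only feasible play.

We now apply Lemma 5.1. For a tested player, take any live rule as $\gamma^i$. For a player in a grace period, $\alpha_i(x)$ is optimal against the constant rule with value $\alpha_{-i}(x)$, so it is a stage best response to $\alpha_{-i}(x)$. For this player, let $\gamma^i$ play the opponents' part of the cycle regardless of history. This proves the claim.

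*Termination.* Each phase lasts at most $n(\bar k+1)$ rounds. The first $M+1$ phases therefore last fewer than $\min_iD_i$ rounds in total. A player who restarts during these phases stays in the grace period until they are over.

Player $i$ consequently accounts for at most one end of a grace period and at most $|S_i|$ refutations. This gives at most $M$ events in all. So within $M+1$ phases, either the construction stops or some phase has no event. In the first case every player is in a grace period, and in the second the configuration is settled. ∎

### Proof of Proposition 5.3

Let $\bar W=\max_iW_i$. Attach to each $x\in X$ a counter $r(x)\in\{0,\dots,\bar W\}$, initially zero. The counters serve only to describe a feasible sequence. At state $x$, permit the following moves.

- If $r(x)>0$, play $e(x)$ and reduce $r(x)$ by one.
- If $r(x)=0$, play any $a\in R(x)$. If $a\ne e(x)$, set $r(x)=\bar W$.

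*Step 1: the equilibrium is never refuted.* Consider at most $W_i$ consecutive visits to a state $s\in X_i$. Those among them that occur at a given joint state $x$ are consecutive visits to $x$, so they contain at most one departure from $e$. There are at most $n$ joint states. Hence $e_{-i}$ slips at most $n\le k_i$ times in these visits.

No player has any tested round on record at the start. By induction, every $e_{-i}$ stays live, nobody restarts, and $e(x)\in R(x)$ throughout. In particular, all permitted moves are feasible.

*Step 2: a closed set.* The permitted moves define a finite directed graph on pairs consisting of a configuration and a vector of counters. Every vertex reachable from the start has an outgoing edge. Move to a closed strongly connected component $\mathcal K$ of this graph.

Without restarts, live sets can only shrink and positive grace counts strictly decrease. So on $\mathcal K$ the live sets are constant and every player is tested.

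Let $C$ be the set of joint states that occur in $\mathcal K$. Take an infinite walk that visits every vertex of $\mathcal K$ infinitely often. For $x\in C$, a positive counter $r(x)$ decreases at each visit to $x$, so it is zero at some visit. At that vertex, every $a\in R(x)$ is permitted. Since $\mathcal K$ is closed, $T(x,a)\in C$ for all such $a$. Thus $C$ is closed.

*Step 3: all live rules agree with $e$ on $C$.* Suppose that a live rule $g$ of player $i$ differs from $e_{-i}$ at some $x\in C$. Let $s$ be the $X_i$-component of $x$. Both rules are functions on $X_i$, so $g(s)\ne e_{-i}(s)$.

The walk visits $s$ infinitely often. By Step 1, the opponents play $e_{-i}(s)$ in at least $W_i-n\ge nk_i>k_i$ of any $W_i$ consecutive visits. This refutes $g$, contradicting the constancy of the live sets.

*Step 4: the configuration is settled.* By Step 3 and Lemma 4.3, $R(x)=\{e(x)\}$ on $C$. No live rule slips while play follows $e$ in $C$, so this is the only feasible play. It is periodic because $\mathcal K$ is strongly connected, and its period is at most $|C|\le n$. Lemma 5.1, with $\gamma^i=e_{-i}$, completes the proof. ∎

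### Proof of Theorem 5.4 and Corollary 5.5

Let $\tau$ be the first date at which the configuration is settled, and let $L$ be the number of configurations. By Propositions 5.2 and 5.3, a settled configuration is reachable from every configuration. A shortest feasible sequence that reaches one has length at most $L$, and so has conditional probability at least $c^L$. Hence
$$\mu^f(\tau>1+mL)\le(1-c^L)^m\qquad(m=1,2,\dots).$$
Neither $L$ nor $c$ depends on payoffs or discount factors. This gives the tail bound.

For $t\ge\tau$ the configuration is settled, so $\mu^f_{h^t}$ is the point mass on the path of a pure Nash equilibrium. At date 1 all players are in a grace period, so Proposition 5.3 gives the last claim of the theorem.

For the corollary, let $e$ be constant at a strict stage equilibrium. The optimal actions against a constant rule are the stage best responses, so Assumption 1 holds. ∎

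### Proof of Proposition 5.6

Each player has actions $H$, $T$ and $E$, and $\lambda_1=\lambda_2=0.1$. Player 1 earns $1$ at $(H,H)$, $(T,T)$ and $(E,E)$. Player 2 earns $1$ at $(H,T)$, $(T,H)$ and $(E,E)$. All other payoffs are $0$, so $(E,E)$ is a strict equilibrium.

Call a player *fresh* at the start of an epoch, and *pinned* if the only live rule is constant $H$ or constant $T$. A pinned player plays one of $H$ and $T$ with probability one. With positive probability the first profile is $(H,H)$, after which both players are pinned. From then on there are two possibilities.

- If both players are pinned, exactly one predicts correctly. That player stays pinned and the other becomes fresh.
- If one is pinned and the other is fresh, the fresh player becomes pinned. The other player stays pinned or becomes fresh.

So some player is pinned in every later round. Let $p$ be the probability that the other player chooses the stage best response to the pinned player's action. The two players can gain at least $1-p$ and $2p-1$ in the stage game, and one of these is at least $1/3$.

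If a profile's play is within weak distance $0.01$ of this continuation, its first-round law is within $0.02$ in total variation. Under that profile, some player can gain at least $1/3-0.04$ in the first round. The total gain is at least $0.9(1/3-0.04)-0.1>0.01$. ∎

### Proof of Theorem 6.1

*Payoff learning.* For $m\in\mathcal M_i$, let $Z_t(m)$ be the likelihood ratio of $m$ to $u_i$. It is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $1/\eta$ with probability at most $\eta$. So the event $\mathcal E$ that no true matrix is ever dropped has at least the stated probability.

Densities with different means have Hellinger affinity less than one. Choose $\theta\in(0,1)$ that bounds the finitely many such affinities. Let $N_t(m)$ count the past rounds with $m(a^s)\ne u_i(a^s)$. Then $\sqrt{Z_t(m)}\,\theta^{-N_t(m)}$ is a nonnegative supermartingale, and is therefore bounded almost surely. Thus $Z_t(m)\to0$ almost surely on $\{N_t(m)\to\infty\}$.

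Call a profile *informative* if some currently retained matrix differs from the corresponding true matrix there. On $\mathcal E$, a matrix with $Z_t(m)\to0$ is eventually dropped. Hence, almost surely on $\mathcal E$, only finitely many informative profiles are played.

*Reachability.* Add the retained sets to the configuration, and consider configurations in which all true matrices are retained. Define $R_i(x)$ using all pairs of a live rule and a retained matrix. Each retained matrix is drawn with probability at least $\eta$ times its prior weight, so available profiles still have probability bounded below. The retained sets can change only when an informative profile is played.

We claim that some feasible sequence either plays an informative profile or reaches a settled configuration whose cycle contains none. The proof of Lemma 4.3 applies unchanged to pairs $(g,m)$, provided that no profile available on $C$ is informative. Repeat the two constructions above, stopping as soon as an informative profile is played, with these additions.

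- In Case 2 of Proposition 5.2, suppose that an informative profile is available at some state of $C$. The plan is then to walk there and play it, which takes at most $n$ rounds. If there is none, the original argument applies.
- In Proposition 5.3, $e(x)$ is available because the true matrices are retained. Every profile available on $C$ is a permitted move somewhere in $\mathcal K$. So either an informative profile can be played, or Step 4 applies.

In both places, Lemma 5.1 is used with the true matrices. This proves the claim.

*Conclusion.* There are finitely many configurations. So there are $L'$ and $p>0$ such that, whenever the true matrices are retained, play settles or an informative profile is played within $L'$ rounds with conditional probability at least $p$. By Lévy's conditional Borel–Cantelli lemma, almost surely on $\mathcal E$, either play settles or infinitely many informative profiles are played. The second alternative has been excluded. ∎

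### Proof of Theorem 7.1

*The priors.* Let $Y_i=\prod_{j\ne i}\Delta(A_j)$. For each $\ell\ge1$, choose a $1/\ell$-net $q_{i,1},\dots,q_{i,J}$ of $Y_i$, where $J=J(\ell)$ is polynomially bounded. Choose continuous functions $\chi_{i,r}\ge0$ on $Y_i$ that sum to one, with $\chi_{i,r}$ vanishing at distance more than $2/\ell$ from $q_{i,r}$. Let $G^\ell_{i,r}$ be the law of $(1-1/\ell)q_{i,r}+z/\ell$, where $z$ is uniform on $Y_i$.

Divide time into batches $\ell=1,2,\dots$. Batch $\ell$ consists of blocks $r=0,\dots,J$, each of $\ell^5$ rounds. Assign to each history a *forecast law* on $Y_i$. In block $0$ it is $P_i^\ell$, and in block $r\ge1$ it is
$$(1-1/\ell)P_i^\ell+(1/\ell)G^\ell_{i,r}.$$

Here $P_i^1$ and $P_i^2$ are uniform, and $P_i^{\ell+2}$ is computed from the actions in batch $\ell$ as follows. Let $F_{i,r}$ be the empirical distribution of player $i$'s actions in block $r$. Let $\hat\beta_{i,r}$ be the Euclidean projection of $\ell F_{i,r}-(\ell-1)F_{i,0}$ onto $\Delta(A_i)$. By Brouwer's theorem, choose a mixed profile $\xi^\ell$ with
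$$\xi_i^\ell=\sum_r\chi_{i,r}(\xi^\ell_{-i})\,\hat\beta_{i,r}\qquad\text{for all }i.$$
Then set
$$P_i^{\ell+2}=\sum_r\chi_{i,r}(\xi^\ell_{-i})\,G^\ell_{i,r}.$$
Taking a fixed point of an interpolation on a grid follows Kakade and Foster (2008).

Let $\omega_1,\omega_2,\dots$ be independent uniform random variables. The hypothesis $g^\omega$ prescribes at $h^t$ a point of $Y_i$ that is generated from $\omega_t$ and has the forecast law of $h^t$. Player $i$'s prior is the law of $g^\omega$. It does not depend on payoffs. Its prescriptions are almost surely interior, so Bayes' rule is always defined.

Constants below may depend on the game.

*Step 1: responses are almost myopic.* The likelihood of $h^t$ depends only on $\omega_1,\dots,\omega_{t-1}$. Hence the current prescription $y$ of a posterior draw has the forecast law of $h^t$.

If $t$ is in batch $\ell$, actions from $t$ onward do not affect the draw's prescriptions before batch $\ell+2$, which is at least $\ell^5$ rounds away. The chosen action is therefore within $\zeta_\ell=\lambda_i^{\ell^5}/(1-\lambda_i)$ of a stage best response to $y$.

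*Step 2: near-ties are rare.* Let $p$ be a polynomial on a unit cube, of total degree $d$ and of degree at most one in each variable. If some monomial of degree $d$ has coefficient $v\ne0$, then
$$\operatorname{vol}\{|p|<|v|s^d\}\le2ds\qquad(s>0).$$
This is clear for $d=0$. For the induction step, write $p=z_1p_1+p_0$, where $z_1$ occurs in that monomial. Outside a set of volume $2(d-1)s$ we have $|p_1|\ge|v|s^{d-1}$. There, the inequality $|p|<|v|s^d$ confines $z_1$ to an interval of length at most $2s$.

Drop one coordinate from each simplex in $Y_i$. The payoff difference between two actions of player $i$ is then a nonzero polynomial of this kind. Substituting $y=(1-1/\ell)q+z/\ell$ multiplies its top-degree coefficients by $\ell^{-d}$, and $z$ has bounded density on the cube. Take $s=\ell^{-3}$, and note that $\zeta_\ell$ decays faster than any power of $\ell$. Under every forecast law of batch $\ell$, two actions thus come within $\zeta_\ell$ of a tie with probability $O(\ell^{-3})$.

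Let $\beta_i(P)$ be the law of the stage best response to $y\sim P$, which is almost surely unique for the laws used here. By Steps 1 and 2, at every history of batch $\ell$ with forecast law $P$, player $i$'s mixed action is $\beta_i(P)+O(\ell^{-3})$.

*Step 3: the estimates are accurate.* By the Azuma–Hoeffding inequality, a given coordinate of $F_{i,r}$ differs from the average of its conditional probabilities by more than $\ell^{-2}$ with probability at most $2\exp(-\ell/2)$. These bounds are summable over batches, blocks, players and actions. Since $\beta_i$ is linear, almost surely for all large $\ell$,
$$\hat\beta_{i,r}=\beta_i(G^\ell_{i,r})+O(1/\ell),\qquad\text{and hence}\qquad \xi_i^\ell=\beta_i(P_i^{\ell+2})+O(1/\ell).$$

*Step 4: equilibrium.* The law $P_i^{\ell+2}$ is supported within $O(1/\ell)$ of $\xi^\ell_{-i}$. So $\xi^\ell$ is an $O(1/\ell)$-Nash equilibrium of the stage game. By Step 2, the players' mixed actions are within $O(1/\ell)$ of $\xi^\ell$ throughout batch $\ell+2$, whatever is played after batch $\ell$.

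Fix a date $t$ in batch $\ell+2$, with $\ell$ large. Both $\xi^\ell$ and $\xi^{\ell+1}$ are already determined. For at least the next $\ell^5$ rounds, and after any deviations, behavior is thus within $O(1/\ell)$ of a fixed sequence of $O(1/\ell)$-equilibria of the stage game. No deviation by player $i$ gains more than $O(1/\ell)+\lambda_i^{\ell^5}$.

Finally, $t\le\ell^{b'}$ for large $\ell$, where $b'$ depends only on the action sets. Any $b\in(0,1/b')$ satisfies the theorem. ∎
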